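# Control Nodes, Control Links and a Square-Root Law for the Feedback Energy of Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many networks, the energy needed to control $n$ nodes through $m$ of them grows exponentially with $n/m$. This law ignores how the control nodes are wired together. We determine what replaces it when an unstable random network is stabilized by linear time-invariant feedback made of $L$ scalar filters, or *links*. The filters may have any order and any interconnection, and the designer knows the network exactly. We prove that, with high probability, (i) the energy is at least $n^{-1}\exp(cn/\min\{m,\sqrt L\})$ if the entries of the network matrix are independent (possibly up to symmetry) with densities $O(\sqrt n)$, its norm is bounded, its unstable entropy is proportional to $n$, and $m/n$ is small; (ii) on complete undirected Gaussian networks this bound is attained, up to the constant $c$ and a polynomial factor; and (iii) on the same networks the bound holds up to a critical fraction of control nodes, defined by a scalar $\mathcal H_\infty$ problem, above which identical local filters achieve bounded energy. The same critical fraction applies, with a weaker lower bound, to Gaussian weights on regular graphs with degree much larger than $\log^3 n$ and vanishing nontrivial normalized eigenvalues.

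## I. Introduction

A controller for a large network uses two resources: nodes at which it acts, and links along which it passes signals. Pasqualetti, Zampieri and Bullo [1] quantified the first. They showed that steering a stable symmetric network with $n$ nodes from $m$ control nodes takes energy exponential in $n/m$. They also proposed a distributed law for clustered networks, since a centralized one does not scale. They left open the treatment of unstable networks, the extension of their bounds to $\mathcal H_2$ feedback, and the search for measures that reflect the distributed nature of the problem.

These three questions lead to a single one. How much energy does feedback need when the number of links is limited? We show that, for randomly coupled networks, $L$ links are worth only about $\sqrt L$ fully coordinated control nodes, however they are arranged. For Gaussian networks we also locate the fraction of control nodes at which this limitation ends.

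**Related work** The dependence of the control energy on $n/m$ is studied further in [2], [3]. The closest result to ours is by Summers and Ruths [4], who show that the optimal feedback cost of an unstable network with few actuators can be exponential in its size. These bounds do not distinguish a centralized controller from a decentralized one with the same actuators.

The theory of fixed modes [5], [6] decides whether a given architecture can stabilize a system, but not at what cost. Optimal structured design is convex under quadratic invariance [7], and is otherwise usually approached by numerical methods such as [8]. Distributed controllers are nearly optimal on graphs of subexponential or polynomial growth, under uniform stabilizability assumptions [9], [10]. In the other direction, [11], [12] prove polynomial and logarithmic lower bounds for spatially invariant local feedback on lattices. We know of no earlier exponential lower bound in terms of the number of links.

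We borrow several ideas. The starting point is Bode's sensitivity integral [13]. The square root has an algebraic ancestor: changing $L$ entries of a generic matrix lowers its rank by $O(\sqrt L)$, as in Ledermann's bound [14] and Valiant's matrix rigidity [15]. Lemma 2.3 is an overcrowding estimate in the tradition of [16], [17], and its reduction to a submatrix of the inverse follows the approach of [17]. The tensor power argument in Lemma 2.2 is classical [18]. Other tools are credited where they are used.

**Paper contributions** First, we bound the unstable entropy of a network by the numbers of control nodes and links and by the control energy (Section III). The network may be directed and its mean is arbitrary, but it must have bounded norm and an independent random weight with bounded density on every pair of nodes. If the entropy is proportional to $n$ and $m/n$ is small, then the energy is at least $n^{-1}\exp(cn/\min\{m,\sqrt L\})$.

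Second, we show that this exponent has the right order on complete undirected Gaussian networks, up to an additive $O(\log n)$ (Section III). It is attained by spending all links on one fully connected group of control nodes.

Third, for these networks we characterize the critical fraction $\rho^*$ of control nodes up to which the law holds (Section IV). If $0<\rho^*<1$, then the least energy achievable with $\rho n$ links falls from $\exp(\Theta(\sqrt n))$ to a constant as $\rho$ crosses $\rho^*$. On sparse expanders of growing degree we obtain the same critical fraction, with a lower bound that we do not claim to be tight.

All results concern linear time-invariant controllers.

**Notation** Let $\mathbb T$ be the unit circle and $\oint$ the average over $\mathbb T$. Let $\Omega=\{|z|>1\}\cup\{\infty\}$, with Hardy spaces $\mathcal H_p$. For a square matrix $M$, let $\sigma_k(M)$ and $s_k(M)$ be its $k$-th largest and $k$-th smallest singular values. We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $|M|^2=M^*M$, and $\operatorname{tr}$ for the trace divided by the dimension. Scalars stand for multiples of the identity where needed, and $\log^+=\max\{\log,0\}$. Positive constants $c,C$ may change from line to line and depend only on the parameters fixed in each statement. We take $n\ge2$. *With high probability* means with probability tending to one as $n\to\infty$.

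## II. Network Model and Preliminary Results

Consider the network
$$x(t+1)=Ax(t)+u(t)+w(t),\tag{1}$$
where $A\in\mathbb R^{n\times n}$ and $w$ is white noise with identity covariance. Its *unstable entropy* is $h(A)=\sum_i\log^+|\lambda_i(A)|$.

A *controller* has a vector $\xi$ of internal signals, of any dimension at least $n$, and equations
$$\xi=Q_1(z)\xi+Q_2(z)x,\qquad u=[\,I_n\;\;0\,]\,\xi .\tag{2}$$
Here $Q_1,Q_2$ are proper real rational matrices and $I-Q_1(\infty)$ is invertible. A *link* is a nonzero entry of $[Q_1\;Q_2]$. Node $i\le n$ is a *control node* if row $i$ of this matrix is nonzero. We denote the numbers of control nodes and links by $m$ and $L$, so that $m\le L$. The transfer matrix from $x$ to $u$ is $F=[I\;0](I-Q_1)^{-1}Q_2$.

The controller is *stabilizing* if the closed loop, with each link realized minimally, is asymptotically stable. In that case
$$\Phi=(zI-A-F)^{-1},\qquad S=(zI-A)\Phi=I+F\Phi$$
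have no poles in $|z|\ge1$. We measure the *control energy* by
$$J=1+\frac1n\lim_{t\to\infty}\mathbb E\|u(t)\|^2=\frac1n\oint\|S\|_F^2 .\tag{3}$$
Let $J^*(m,L)$ be its infimum over stabilizing controllers with at most $m$ control nodes and $L$ links.

**Remark 1 (Counting links).** A decentralized law $u_i=f_i(z)x_i$ has $m$ links. A full $m\times m$ transfer matrix has $m^2$ links, even if it runs on one processor. Model (2) also covers relays, hierarchies and distributed observers, and it allows any node to be measured. Our lower bounds need no penalty on the state, and our upper bounds hold for the state variance as well. $\square$

We use two models of random networks.

For $1/n\le\nu\le1$, we call $A$ *$\nu$-diffuse* if each entry has a density bounded by $\sqrt n/\nu$, and either all entries are independent or $A$ is symmetric with independent entries on and above the diagonal. For instance, any fixed matrix becomes $\nu$-diffuse after adding independent $N(0,\nu^2/n)$ entries, a perturbation of norm about $2\nu$.

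For the second model, take a $d$-regular undirected graph, with loops allowed, and let $P=[p_{ij}]$ be its adjacency matrix divided by $d$. Put $\lambda=\|P-\mathbf 1\mathbf 1^{\mathsf T}/n\|$. Let $W$ be symmetric with independent entries $W_{ij}\sim N(0,(1+\delta_{ij})p_{ij})$ for $i\le j$. A *Gaussian network* is
$$A=aI+\gamma W,\qquad a\in\mathbb R,\ \gamma>0\ \text{ fixed}.$$
For every matrix $R$,
$$\mathcal C[R]:=\mathbb E[WRW]=\operatorname{diag}\Big(\sum\nolimits_jp_{ij}R_{jj}\Big)+[\,p_{ij}R_{ji}\,].\tag{4}$$
The network is *complete* if $p_{ij}=1/n$. Then $W$ belongs to the Gaussian orthogonal ensemble, $\lambda=0$, and $A$ is $\min\{\gamma,1\}$-diffuse for large $n$. Moreover, with high probability $\|W\|\le3$, and $h(A)\ge cn$ if $|a|+2\gamma>1$, by the semicircle law.

**Lemma 2.1 (Sensitivity integral).** *Every stabilizing controller with $m$ control nodes satisfies*
$$h(A)\le\sum_{k\le m}\oint\log^+\sigma_k(S),\qquad \oint\log^+\|S\|\le\log(nJ).\tag{5}$$

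*Proof.* The function $\det S=\det(zI-A)\det\Phi$ is analytic in $|z|\ge1$, equals one at infinity, and vanishes at the unstable eigenvalues of $A$, with multiplicity. Jensen's formula gives $h(A)\le\oint\log|\det S|$. Since $S-I$ has rank at most $m$, we have $\sigma_k(S)\le1$ for $k>m$. Finally, by concavity, $\oint\log^+\|S\|\le\frac12\log(1+nJ)\le\log(nJ)$. $\blacksquare$

Lemma 2.1 gives $\log(nJ)\ge h(A)/m$, the feedback counterpart of the bound in [1]. We will show that only $O(\sqrt L)$ of the singular values in (5) can be very large.

Let $\mathcal F_L$ be the set of matrices $[I\;0](I-Q_1)^{-1}Q_2$, where $Q_1,Q_2$ are constant complex matrices with at most $L$ nonzero entries in total. A controller with $L$ links has $F(z)\in\mathcal F_L$ for all but finitely many $z$, whatever its order. The set $\mathcal F_L$ is unbounded, so we compare its elements by their *gap*, the spectral distance between the orthogonal projections onto their graphs $\{(x,Fx):x\in\mathbb C^n\}$.

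**Lemma 2.2 (Counting controllers).** *For $1\le L\le n^2$ and $0<\delta<1$ there is a set $\mathcal N\subset\mathcal F_L$ with $\log|\mathcal N|\le CL\log(n/\delta)$, such that every element of $\mathcal F_L$ is within gap $\delta$ of an element of $\mathcal N$.*

*Proof.* A signal that receives no link is zero, so we may take $\dim\xi=n+L$. There are then at most $n^{CL}$ ways to position the links. Fix one of them.

The Plücker coordinates of the graph of $F$ are the minors of $F$, up to sign. By the Schur complement formula, their products with $\det(I-Q_1)$ are, up to sign, minors of
$$\begin{bmatrix}I-Q_1&Q_2\\ [I\;0]&0\end{bmatrix}.$$
These products are therefore affine in each link value.

Suppose that $N\ge2$ such graphs have pairwise gaps larger than $\delta$, and let $v_1,\dots,v_N$ be their unit Plücker vectors. For $i\ne j$, the number $|v_i^*v_j|$ is the product of the cosines of the principal angles, so it is at most $e^{-\delta^2/2}$. For $q=\lceil2\delta^{-2}\log N\rceil$, the Gram matrix of the vectors $v_i^{\otimes q}$ is strictly diagonally dominant, and these vectors are independent.

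They are also multiples of values of one vector polynomial of degree at most $q$ in each of $L$ variables. Hence $N\le(q+1)^L$. With $y=N^{1/L}$ this gives $y\le2+2\delta^{-2}L\log y\le4\delta^{-2}L\sqrt y$, so $N\le(4L/\delta^2)^{2L}$. Take a maximal separated family for each positioning of the links. $\blacksquare$

**Lemma 2.3 (Many small singular values are unlikely).** *Fix $\Gamma\ge1$. There is $C_1$ such that, for every $\nu$-diffuse $A$, every $X\in\mathbb C^{n\times n}$, $1\le k\le n$ and $\eta>0$,*
$$\mathbb P\big(\|A\|\le\Gamma,\ s_k(X-A)\le\eta\big)\le\Big[\eta\Big(\frac{2n}{\nu k}\Big)^{C_1}\Big]^{k^2/16}.$$

*Proof.* Put $M=X-A$, $j=\lceil k/2\rceil$ and $\eta'=\eta(en/k)^2$. We may assume $\eta'\le1$. Almost surely $M$ and its principal submatrices are invertible.

We first reduce the dimension. Suppose $s_k(M)\le\eta$. The $k$-th compound of $M^{-1}$ has order $\binom nk$ and norm $\prod_{i\le k}\sigma_i(M^{-1})$. Thus some $k\times k$ submatrix $N$ of $M^{-1}$ satisfies
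$$\prod_{i\le k}\frac{\sigma_i(N)}{\sigma_i(M^{-1})}\ge\Big(\frac k{en}\Big)^k .$$
Every factor is at most one. The factors with $i\ge j$, of which there are at least $k/2$, are at most $\eta\sigma_j(N)$. Hence $\sigma_j(N)\ge1/\eta'$.

Let $\mathcal I$ be the union of the row and column indices of $N$. By Schur complementation, $(M^{-1})_{\mathcal{II}}=(X'-A_{\mathcal{II}})^{-1}$, where $X'$ depends only on entries outside $\mathcal I\times\mathcal I$. We conclude that $s_j(X'-A_{\mathcal{II}})\le\eta'$ for one of at most $(en/k)^{2k}$ sets $\mathcal I$ with $k\le|\mathcal I|\le2k$.

Fix $\mathcal I$ and condition on $X'$. Let $\mathcal E$ be the space of real $\mathcal I\times\mathcal I$ matrices, symmetric if $A$ is, with the Frobenius norm. We bound the volume of
$$\mathcal B=\{Z\in\mathcal E:\ \|Z\|\le\Gamma,\ s_j(X'-Z)\le\eta'\}.$$
For each $Z\in\mathcal B$ there are $|\mathcal I|\times j$ isometries $Y,V$ with $\|Y^*(X'-Z)\|\le\eta'$ and $\|(X'-Z)V\|\le\eta'$. Cover $\mathcal B$ by $e^{Ck^2}$ compact cells, in each of which $Y,V$ can be chosen within spectral distance $1/20$ of fixed isometries $Y_0,V_0$. For $Z,Z'$ in one cell, with isometries $Y,V$ and $Y',V'$,
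$$Y^*(Z-Z')V'=Y^*(X'-Z')V'-Y^*(X'-Z)V'.$$
Consequently the real linear map $T(\Delta)=Y_0^*\Delta V_0$ satisfies
$$\|T(Z-Z')\|_F\le2\eta'\sqrt j+\tfrac1{10}\|Z-Z'\|_F .$$

The map $T$ is a contraction of real rank at most $2j^2$. Its squared singular values sum to at least $j^2/2$. Indeed, each of its $j^2$ entries is a pairing with a matrix $pq^{\mathsf T}$, where $p,q$ are unit vectors, and the symmetric part of $pq^{\mathsf T}$ has squared norm $(1+|p^*q|^2)/2$. It follows that $\|T\Delta\|_F\ge\|\Delta\|_F/\sqrt8$ on a subspace $\mathcal T$ of dimension at least $j^2/4\ge k^2/16$. Every slice of the cell parallel to $\mathcal T$ thus has diameter at most $8\eta'\sqrt k$.

A ball of radius $r$ in $\mathbb R^q$ has volume at most $\int e^{k^2(1-\|y\|^2/r^2)}dy=e^{k^2}(\sqrt\pi\,r/k)^q$. The cell lies in the ball of radius $\Gamma\sqrt{2k}$, so by Fubini's theorem its volume is at most $e^{2k^2}(\eta')^{k^2/16}(C/\sqrt k)^{\dim\mathcal E}$. The density of $A_{\mathcal{II}}$ is at most $(\sqrt n/\nu)^{\dim\mathcal E}$, and $\dim\mathcal E\le4k^2$. Summing over the cells and over $\mathcal I$ proves the claim. $\blacksquare$

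## III. Control Links and Control Energy

We now prove the main limitation. It holds for all controllers at once, so the control nodes, the wiring and the filters may all depend on $A$.

**Theorem 3.1 (Entropy, control nodes and control links).** *Fix $\Gamma\ge1$, and let $A$ be $\nu$-diffuse. Outside an event of probability at most $1/n$, the following holds whenever $\|A\|\le\Gamma$. Every stabilizing controller with $m\ge1$ control nodes and $L$ links satisfies, for all $1\le q\le n$,*
$$\sum_{k\le q}\oint\log^+\sigma_k(S)\le Cq\log\frac{2n}{\nu q}+C\sqrt L\,\log(nJ).\tag{6}$$
*In particular,*
$$h(A)\le Cm\log\frac{2n}{\nu m}+C\sqrt L\,\log(nJ).\tag{7}$$
*The constant $C$ depends only on $\Gamma$.*

*Proof.* For $L>n^2$, inequality (6) follows from (5). For $L\le n^2$ and $C_0\sqrt L\le k\le n$, with $C_0\geq1$ to be chosen, set
$$\eta_k=\Big(\frac{\nu k}{2n}\Big)^{C_1}\exp\Big(-\frac{C_0^2L\log n}{k^2}\Big)\ \ge\ n^{-3C_1-1}.$$
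Let $\delta=c\,n^{-3C_1-1}$, where $c$ is small and depends only on $\Gamma$. Let $F'$ range over the net of Lemma 2.2, and $z'$ over a $\delta$-net of $\mathbb T$. There are at most $n^{C_2L}$ triples $(F',z',k)$, where $C_2$ does not depend on $C_0$.

For each triple, Lemma 2.3 bounds the probability that $\|A\|\le\Gamma$ and $s_k(z'I-A-F')\le\eta_k$ by $n^{-C_0^2L/16}$. Choose $C_0^2=16(C_2+2)$. The union of these events over all triples and all $L$ has probability at most $1/n$, and we work outside it.

We claim that $s_k(zI-A-F)\ge\eta_k/4$ for all $z\in\mathbb T$ and $F\in\mathcal F_L$. Otherwise $\|(zI-A-F)x\|\le\eta_k\|x\|/4$ on a subspace of dimension $k$. On this subspace $\|Fx\|\le(\Gamma+2)\|x\|$. Take net points $F',z'$ close to $F,z$, and project $(x,Fx)$ onto the graph of $F'$. The projection $(x',F'x')$ is within $(\Gamma+3)\delta\|x\|$ of $(x,Fx)$. Thus $x\mapsto x'$ is injective, and
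$$\|(z'I-A-F')x'\|\le(\eta_k/4+C\delta)\|x\|\le\eta_k\|x'\|,$$
a contradiction.

Since $S=(zI-A)\Phi$, the claim gives, almost everywhere on $\mathbb T$,
$$\log^+\sigma_k(S)\le C\log\frac{2n}{\nu k}+\frac{C_0^2L\log n}{k^2},\qquad k\ge C_0\sqrt L .$$
The last terms sum to at most $C\sqrt L\log n$. For $k<C_0\sqrt L$ we use the second inequality in (5). This proves (6), and (7) is the case $q=m$ combined with Lemma 2.1. $\blacksquare$

The two terms in (7) behave differently. Each control node can absorb a limited amount of entropy without coordination, and this amount does not increase with the energy. The rest must pass through $O(\sqrt L)$ directions at each frequency.

**Corollary 3.2 (Square-root law).** *Fix $\Gamma\ge1$ and $h_0>0$. Outside the exceptional event of Theorem 3.1, suppose that $\|A\|\le\Gamma$ and $h(A)\ge h_0n$. Then every stabilizing controller with $m\log\frac{2n}{\nu m}\le cn$ satisfies*
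$$\log(nJ)\ge\frac{c\,n}{\min\{m,\sqrt L\}} .\tag{8}$$

*Proof.* For small $c$, the first term on the right of (7) is at most $h_0n/2$. This gives the bound with $\sqrt L$, and Lemma 2.1 gives the bound with $m$. $\blacksquare$

For fixed $\nu$, the corollary allows a small fixed fraction of control nodes. A decentralized controller on these nodes then needs energy at least $e^{c\sqrt n}$, whereas the ratio $n/m$ stays bounded. We next show that the exponent in (8) cannot be improved.

**Theorem 3.3 (Tightness of the square-root law).** *Consider a complete Gaussian network, and let $1\le k\le n$. With high probability there is a stabilizing controller with at most $k$ control nodes and $2k^2$ links such that $\log J\le Cn/k+C\log n$.*

*Proof.* Let $B=[e_1\cdots e_k]$ and $T=\lceil n/k\rceil$. We use block Householder reduction, as in [19]. By orthogonal invariance, a change of coordinates that fixes $e_1,\dots,e_k$ makes $W$ block tridiagonal with $T$ diagonal blocks. Its subdiagonal blocks $B_l$ have full row rank. Their singular values are those of independent $N_l\times k$ matrices with $N(0,1/n)$ entries, where $N_l=n-lk$.

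Let $b_l=\max\{1,\|B_l^\dagger\|\}$. A standard Gaussian $N\times k$ matrix $X$ with $k\ge2$ and $N\ge k+2$ satisfies $\mathbb E\|X^\dagger\|\le e\sqrt N/(N-k)$ [20, Proposition 10.2]. For $k=1$ we have $\mathbb E\|X^\dagger\|^2=1/(N-2)$. Hence, if $N_l\ge4k$,
$$\mathbb E\,b_l\le C\sqrt{n/N_l}\le C\sqrt{T/(T-l)}.$$
The product of these expectations is at most $C^T$. At most four blocks remain. Each has $b_l\le n^3$ with probability at least $1-1/n$, by the elementary bound on the distance of a Gaussian row or column from the span of the others. By Markov's inequality, $\prod_lb_l\le n^CC^T$ with high probability. We also assume $\|W\|\le3$.

Split a solution of $y(t+1)=Ay(t)$ into blocks. Then
$$\gamma B_l^{\mathsf T}y_{l+1}(t)=y_l(t+1)-A_{ll}y_l(t)-\gamma B_{l-1}y_{l-1}(t).$$
Therefore $\max\{\|y_i(t)\|:i\le l,\ 0\le t\le T-l\}$ grows by a factor at most $Cb_l$ when $l$ increases by one. This gives $\|y(0)\|\le n^CC^T\max_{t<T}\|B^{\mathsf T}y(t)\|$. Since $A$ is symmetric, the Gramian $\sum_{t<T}A^tBB^{\mathsf T}A^t$ has smallest eigenvalue at least $n^{-C}C^{-T}$.

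Every unit state can thus be steered to zero with total state and input energy at most $p=n^CC^T$. Let $K$ be the linear quadratic gain with unit weights, and put $A_c=A+BK$. The Riccati solution satisfies $I\preceq\Pi\preceq pI$ and $\Pi=I+K^{\mathsf T}K+A_c^{\mathsf T}\Pi A_c$. Hence $\|K\|^2\le p$ and $\|A_c^t\|^2\le p(1-1/p)^t$.

Apply $u=B\bar u$, where
$$\bar u=K\hat x,\qquad\hat x=(zI-A_c^{\mathsf T})^{-1}\big(B\bar u-K^{\mathsf T}B^{\mathsf T}x\big).$$
After eliminating $\hat x$, this expresses $\bar u$ through $\bar u$ and $B^{\mathsf T}x$ by $2k^2$ stable, strictly proper scalar filters. The error $\tilde x=x-\hat x$ obeys $\tilde x(t+1)=A_c^{\mathsf T}\tilde x(t)+w(t)$, and $x(t+1)=A_cx(t)-BK\tilde x(t)+w(t)$. The closed loop is therefore stable, with $J\le Cp^C$. $\blacksquare$

**Example 1 (Weak couplings defeat decoupled control).** Let $A_0$ be the circulant ring of [1], scaled to have unit weights. Its eigenvalues are $1+2\cos(2\pi j/n)$, so $h(A_0)\ge cn$. Cut the ring into arcs with lengths between $s$ and $2s$, where $s$ is a large multiple of $\log n$.

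As in [1], control the ends of the arcs and cancel the couplings between them. Then stabilize each arc by linear quadratic state feedback. This takes $m\le2n/s$ control nodes and $L\le3n$ links. The preceding proof, with blocks of size one, gives $J\le C^s$, which is polynomial in $n$.

Now let $A=A_0+W/n$, with $W$ from the Gaussian orthogonal ensemble. Corollary 3.2 applies with $\nu=1/n$. With high probability, every stabilizing controller with the same resources has $J\ge e^{c\sqrt n}$, although the perturbation has norm $O(1/n)$ and is known to the designer. $\square$

## IV. Decentralized Control of Gaussian Networks

Corollary 3.2 requires the fraction of control nodes to be small. For Gaussian networks we now find exactly how large it can be.

### A. Setup and definition of the critical fraction

Write $\hat z=(z-a)/\gamma$. For $0<\rho<1$ define
$$\varphi_\rho(z,g)=|g|^2+\frac{1-\rho}{\rho}\Big|g-\frac1{\hat z-g}\Big|^2 .$$
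We call $\rho$ *feasible* if some $g\in\mathcal H_\infty$ with real Laurent coefficients satisfies
$$g=\frac\gamma z+O(z^{-2}),\qquad\frac1{\hat z-g}\in\mathcal H_\infty,\qquad\varphi_\rho(z,g(z))\le1\ \text{ a.e. on }\mathbb T.\tag{9}$$
By subharmonicity, the last inequality then holds throughout $\Omega$. It forces $\gamma\le1$, and we call $\rho=1$ feasible when $\gamma\le1$. The *critical fraction* $\rho^*=\rho^*(a,\gamma)$ is the infimum of the feasible values, with $\rho^*=\infty$ if $\gamma>1$.

To interpret (9), put $g_0=1/(\hat z-g)$ and define $g_1$ by $g=(1-\rho)g_0+\rho g_1$. Then
$$\varphi_\rho=(1-\rho)|g_0|^2+\rho|g_1|^2 .\tag{10}$$
The functions $g_0$ and $g_1$ play the role of scaled closed-loop responses of an uncontrolled and a controlled node. Condition (9) bounds their mean square by one.

**Lemma 4.1 (Positivity of the critical fraction).** *We have $\rho^*>0$ if and only if $|a|+2\gamma>1$. Moreover, every feasible $\rho<1$ satisfies $\rho/(1-\rho)\ge(2-|\hat z|)^2$ for all real $z$ with $|z|>1$ and $|\hat z|<2$.*

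*Proof.* If $|a|+2\gamma\le1$, the solution of $g+1/g=\hat z$ with $|g|<1$ is analytic in $\Omega$ and satisfies (9) for every $\rho$. Otherwise real points $z$ as in the statement exist. At such a point $g_0$ is real, so $|g-g_0|=|\hat z-g_0-1/g_0|\ge2-|\hat z|$. Now use $\varphi_\rho\le1$. $\blacksquare$

### B. Analysis above the critical fraction

We use the following form of [21, Theorem 2.1]. Let $X=X_0+\sum_l\chi_lX_l$, where the $X_l$ are Hermitian of order $N$ and the $\chi_l$ are independent standard Gaussians. Let $X_{\rm free}=X_0\otimes1+\sum_lX_l\otimes\mathsf s_l$, where $(\mathsf s_l)$ is a free semicircular family. Put $\sigma^2=\|\sum_{l\ge1}X_l^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then, with probability at least $1-e^{-\tau^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}\log^{3/4}N+v\tau)$ of the spectrum of $X_{\rm free}$.

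**Theorem 4.2 (Bounded energy without communication).** *Fix $a,\gamma$ and $\rho\in(\rho^*,1]$. There is a proper rational filter $f$ with the following property. For every sequence of regular graphs with $d/\log^3n\to\infty$ there are sets $\mathcal K$ of at most $\rho n$ nodes such that, with high probability, the law $u_i=f(z)x_i$, $i\in\mathcal K$, stabilizes the Gaussian network with $J\le C$.*

*Proof.* Choose $\rho_1<\rho_2<\rho$ with $\rho_1$ feasible, and let $g$ satisfy (9) for $\rho_1$. We first make the inequality strict and $g$ rational.

The set $\{(z,y)\in\mathbb T\times\mathbb C:\varphi_{\rho_1}(z,y)\le1\}$ is compact, and $\varphi_{\rho_2}\le1$ on it. Equality requires $|y|=1$ and $\hat z=y+1/y$. Then $\hat z$ is real, so $z=\pm1$. At these points the derivative of $\varphi_{\rho_2}(z,(1-\epsilon z^{-2})y)$ at $\epsilon=0$ is $-2$.

By compactness, replacing $g$ with $(1-\epsilon z^{-2})g$ for small $\epsilon>0$ gives $\varphi_{\rho_2}\le1-c$ on $\mathbb T$. The function $|\hat z-g|$ stays bounded below, so the same bound holds in $\Omega$. These properties persist, with a smaller $c$, if we replace $g(z)$ with $rg(rz)$ for $r>1$ close to one and truncate its Laurent series. We may thus take $g$ to be a polynomial in $1/z$.

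Define $g_0,g_1$ as in (10), for $\rho_2$, and set
$$f=\gamma\,(1/g_0-1/g_1).\tag{11}$$
This filter is proper, because $g_0$ and $g_1$ both equal $\gamma/z+O(z^{-2})$.

By independent sampling and Hoeffding's inequality, there is a set $\mathcal K$ of at most $\rho n$ nodes that contains $(\rho_2+o(1))d$ neighbors of every node. Let $R(z)$ be diagonal, with entries $g_1$ on $\mathcal K$ and $g_0$ elsewhere. By (4) and (10), uniformly in $|z|\ge1$,
$$\|\mathcal C[R]-gI\|=o(1),\qquad\|\mathcal C[R^*R]\|\le1-c .$$
Moreover,
$$zI-A-F=\gamma NR^{-1},\qquad N:=I-(W-g)R .$$

We invert the free model of $N$ by a Fock space factorization of the kind used in [22]. Write $W=\sum_l\chi_lW_l$ and $\mathsf s_l=\mathsf c_l+\mathsf c_l^*$, where the creation operators satisfy $\mathsf c_l^*\mathsf c_{l'}=\delta_{ll'}$. For $\mathcal L=\sum_lW_l\otimes\mathsf c_l$ we have $\mathcal L^*R\mathcal L=\mathcal C[R]$, and hence
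$$I-(W_{\rm free}-\mathcal C[R])R=(I-\mathcal L^*R)(I-\mathcal LR).$$
Here $\|\mathcal L^*R\|^2=\|R\mathcal L\|^2\le1-c$, and $(I-\mathcal LR)^{-1}=I+\mathcal L(I-R\mathcal L)^{-1}R$. Thus $\|N_{\rm free}^{-1}\|\le C$ for large $n$.

Apply the theorem of [21] to $W$ and to the Hermitian dilation of $N(z)$. In both cases $\sigma\le C$ and $v\le Cd^{-1/2}$. With high probability, $\|W\|\le3$ and $\|N(z)^{-1}\|\le C$ at any fixed finite set of points. Since $g,g_0,g_1$ are continuous on the compact set $\Omega\cup\mathbb T$, the bound extends to all $|z|\ge1$.

Let $q$ be the denominator of $f$ in lowest terms. Up to a constant, the characteristic polynomial of the closed loop is
$$\det N\cdot g_0^{|\mathcal K|-n}\,(q/g_1)^{|\mathcal K|}.$$
In $|z|\ge1$ the zeros of $q$ are exactly those of $g_1$, with multiplicity, so this polynomial has no zeros there. Finally, $S=\gamma^{-1}(zI-A)RN^{-1}$ is bounded on $\mathbb T$, which gives $J\le C$. $\blacksquare$

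### C. Analysis below the critical fraction

The converse must exclude controllers that are heterogeneous, unstable, and of exponentially large gain. We handle them through determinants. Put
$$D=\hat zI-F/\gamma,\qquad\theta=\lambda+\frac1d+\frac{L\log n}{nd},$$
so that $(D-W)^{-1}=\gamma\Phi$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $D$, define
$$\Psi(D;\alpha,\beta,v)=\frac1{2n}\sum_j\log\big(|\mu_j-\alpha-i\beta|^2+v^2\big)+\frac{\alpha^2-\beta^2-v^2}2 .$$
The next lemma is proved in the Appendix.

**Lemma 4.3 (Lower bound on the closed-loop determinant).** *Fix $a,\gamma$. There is $\eta_0>0$ with the following property. Let $L\ge1$ and $\theta^{1/7}\le\eta\le\eta_0$. There is a continuous function $\alpha:\mathbb C^{n\times n}\to[-2,2]$ with $\alpha(\bar D)=\alpha(D)$ such that, with high probability,*
$$\frac1n\log|\det(D-W)|+\frac1n\sum_{k\le9\eta n}\log^+\frac{\eta}{s_k(D-W)}\ \ge\ \Psi(D;\alpha(D),\beta,v)-6\eta(1+\beta^2+v^2)$$
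*for all real $\beta,v$ and all $z\in\mathbb T$, $F\in\mathcal F_L$ with $D-W$ invertible.*

The following deterministic lemma shows that such an inequality, with a small error, produces a solution of (9).

**Lemma 4.4 (From determinants to feasibility).** *Fix $a,\gamma$ and $\rho\in(0,1]$. Consider a sequence of matrices $A=aI+\gamma W$ with $n\to\infty$, each with a stabilizing controller that has at most $\rho n$ control nodes. Suppose there are positive $\varepsilon_n\to0$ and measurable $\alpha_n:\mathbb T\to[-2,2]$, with $\alpha_n(\bar z)=\alpha_n(z)$, such that*
$$\frac1n\oint\log|\det(D-W)|\ge\oint\Psi(D;\alpha_n,\beta,v)-\varepsilon_n\oint(1+\beta^2+v^2)\tag{12}$$
*for all real $\beta,v\in L^2(\mathbb T)$. Then $\rho$ is feasible.*

*Proof.* *Step 1: two inequalities.* Let $U_n$ be analytic in $\Omega$, with $\operatorname{Re}U_n=\alpha_n$ on $\mathbb T$ and $U_n(\infty)$ real. It has real coefficients and lies in $\mathcal H_p$ for all finite $p$, by M. Riesz's theorem. The sequence is bounded in $\mathcal H_2$, and $\oint\operatorname{Re}U_n^2=U_n(\infty)^2$.

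Let $\phi(z)=z\,p(1/z)$, where $p$ is a complex polynomial. The function
$$\Lambda_\phi=\det\big((D-U_n-\phi)\gamma\Phi\big)=\det\big(I+(W-U_n-\phi)\gamma\Phi\big)$$
lies in $\mathcal H_1$ and equals $(1-\gamma p(0))^n$ at infinity. By Jensen's inequality, $\mathcal Z_n:=\frac1n\oint\log|\Lambda_0|\ge0$.

Put $r_j=1/(\mu_j-U_n)$, and let $\langle\cdot\rangle$ be the average over $j$ and over $\mathbb T$. Since $\Lambda_\phi/\Lambda_0=\prod_j(1-\phi r_j)$, Jensen's inequality also gives
$$\langle\log|1-\phi r|\rangle\ge\log|1-\gamma p(0)|-\mathcal Z_n .\tag{13}$$
Next take $\beta=\operatorname{Im}U_n+y$ in (12), where $y,v$ are real functions bounded by one in modulus. We obtain
$$2\mathcal Z_n+U_n(\infty)^2+\big\langle\log(|1-iyr|^2+v^2|r|^2)-2y\operatorname{Im}U_n-y^2-v^2\big\rangle\le C\varepsilon_n .\tag{14}$$
The choice $y=v=0$ shows that $\mathcal Z_n\to0$ and $U_n(\infty)\to0$.

*Step 2: the mean square bound.* Let $\delta=\varepsilon_n^{1/4}$. For measurable $\mathcal A\subset\mathbb T$, take $y=0$ and $v=\delta1_{\mathcal A}$ in (14). This gives
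$$\delta^{-2}\langle1_{\mathcal A}\log(1+\delta^2|r|^2)\rangle\le\oint1_{\mathcal A}+o(1).$$
Call $r_j$ *large* if $|r_j|>\delta^{-1/2}$. Let $\tilde r_j=0$ in that case, and $\tilde r_j=r_j$ otherwise. We have $\log(1+\delta^2|r|^2)\ge(1-\delta)\delta^2|\tilde r|^2$. For large $r$ we also have $\log(1+|r|)\le2\delta^{-3/2}\log(1+\delta^2|r|^2)$, as one checks separately for $\delta|r|\le1$ and $\delta|r|>1$. Therefore
$$\langle1_{\mathcal A}|\tilde r|^2\rangle\le\oint1_{\mathcal A}+o(1),\qquad\langle1_{\rm large}\log(1+|r|)\rangle\to0 .\tag{15}$$

At least $n_0=n-\lfloor\rho n\rfloor$ rows of $F$ vanish, so we may take $\mu_1=\dots=\mu_{n_0}=\hat z$. Along a subsequence, the averages of $\tilde r_j$ over $j\le n_0$ and over $j>n_0$ converge weakly in $L^2$ to functions $g_0$ and $g_1$, and $U_n$ converges weakly to some $U\in\mathcal H_2$ with $U(\infty)=0$. If $\rho=1$, omit $g_0$. By (15), convexity and weak lower semicontinuity,
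$$(1-\rho)|g_0|^2+\rho|g_1|^2\le1\quad\text{a.e.}\tag{16}$$
Put $g=(1-\rho)g_0+\rho g_1$.

*Step 3: $g$ is analytic and equals $U$.* Let $\|\phi\|_\infty\le1$ on $\mathbb T$. In (13), the large terms contribute at most $o(1)$ by (15). For the others use $\log|1-w|\le-\operatorname{Re}w+|w|^2/2$. In the limit,
$$\log|1-\gamma p(0)|\le-\operatorname{Re}\oint\phi g+\tfrac12\|\phi\|_\infty^2 .$$
Multiply $p$ by a small complex number and compare first-order terms. This gives $\oint\phi g=\gamma p(0)$ for every $p$. Hence $g\in\mathcal H_\infty$ and $g=\gamma/z+O(z^{-2})$. Since $|g|\le1$, we get $\gamma\le1$, which settles the case $\rho=1$.

Now take $v=y$ in (14). The function $\log(|1-w|^2+|w|^2)$ is at least $-\log2$, and also at least $-2\operatorname{Re}w-C|w|^2$. Use the first bound for the large terms, whose measure tends to zero, and the second for the others. In the limit, $\oint y\operatorname{Im}(g-U)\le C\|y\|_\infty^2$. Scaling $y$ shows that $\operatorname{Im}g=\operatorname{Im}U$. Both functions vanish at infinity, so $g=U$. In particular $g$ has real coefficients.

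*Step 4: $g_0=1/(\hat z-g)$.* Let $\rho<1$ and $f_n=\gamma(\hat z-U_n)/z$, so that $f_n(\infty)=1$. If row $i$ of $F$ vanishes, then row $i$ of $(D-U_n)\gamma\Phi$ is $f_n$ times row $i$ of $z\Phi$. Thus $\Lambda_0/f_n^{n_0}$ lies in $\mathcal H_1$ and equals one at infinity. It follows that
$$0\le(1-\rho)\oint\log|f_n|\le\mathcal Z_n\to0 .$$
The modulus of the inner factor of $f_n$ therefore tends to one at infinity. By the Schwarz–Pick lemma, it does so at every $z_0\in\Omega$. Fix a finite $z_0$, and let $\mathcal P$ be the Poisson integral at $z_0$. Then $\log|f_n(z_0)|=\mathcal P[\log|f_n|]+o(1)$.

For a complex constant $\kappa$ with $|\kappa|\le1$, apply the Poisson–Jensen inequality to $f_n-\gamma\kappa/z$ and subtract the last identity. Using (15) as in Step 3,
$$\log\Big|1-\frac{\kappa}{\hat z_0-U_n(z_0)}\Big|\le\mathcal P[\log|1-\kappa r_1|]+o(1)\le-\operatorname{Re}\big(\kappa\,\mathcal P[g_0]\big)+C_{z_0}|\kappa|^2+o(1).$$
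Since $U_n(z_0)\to g(z_0)$, this rules out $\hat z_0=g(z_0)$. Comparing first-order terms in $\kappa$ then gives $\mathcal P[g_0]=1/(\hat z_0-g(z_0))$. Hence $1/(\hat z-g)$ lies in $\mathcal H_\infty$, with boundary values $g_0$. By (10) and (16), $g$ satisfies (9). $\blacksquare$

**Theorem 4.5 (Exponential energy below the critical fraction).** *Fix $a,\gamma$ and $\rho\in(0,1]$ with $\rho<\rho^*$.*

*(i) For complete Gaussian networks, with high probability every stabilizing controller with $m\le\rho n$ control nodes satisfies (8).*

*(ii) For Gaussian networks on any regular graphs, and any $L=L(n)\ge1$, with high probability every stabilizing controller with at most $\rho n$ control nodes and $L$ links satisfies*
$$\log J\ge c\Big(\lambda+\frac1d+\frac{L\log n}{nd}\Big)^{-1/7}-C .$$

*Proof.* Let $\eta$ be as in Lemma 4.3, with $\eta\gamma\le1$ and $9\eta\le1$. Since $A$ is symmetric,
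$$1/s_k(D-W)=\gamma\sigma_k(\Phi)\le\gamma\sigma_k(S)/|\operatorname{Im}z|,$$
and $\oint\log(1/|\operatorname{Im}z|)=\log2$. Averaging Lemma 4.3 over $\mathbb T$ thus gives (12), with $\varepsilon_n$ replaced by $13\eta+\Delta$, where
$$\Delta=\frac1n\sum_{k\le9\eta n}\oint\log^+\sigma_k(S).$$
As $\rho$ is not feasible, Lemma 4.4 yields $\varepsilon_*=\varepsilon_*(a,\gamma,\rho)>0$ such that $13\eta+\Delta\ge\varepsilon_*$ for all large $n$ and all the controllers considered. If $\eta\le\varepsilon_*/26$, then $\Delta\ge\varepsilon_*/2$.

For (i), Lemma 4.1 gives $h(A)\ge cn$, so $\log(nJ)\ge cn/m$ by Lemma 2.1. Let $L_0=\lceil n^2/\log^2n\rceil$. If $L\ge L_0$, then $\log(nJ)\ge\log n\ge n/\sqrt L$. For $L\le L_0$, apply Lemma 4.3 once, with $L_0$ links and a fixed $\eta$. This is allowed for large $n$ because $\theta\to0$. By (6),
$$\varepsilon_*/2\le\Delta\le C\eta\log(1/\eta)+C\sqrt L\,\log(nJ)/n .$$
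A sufficiently small $\eta$ gives (8).

For (ii), take $\eta=\theta^{1/7}$. If $\eta$ exceeds a small constant, the claim follows from $J\ge1$. Otherwise concavity and (3) give $\varepsilon_*/2\le\Delta\le\frac92\eta\log(1+J/(9\eta))$, and hence $\log J\ge c/\eta-C$. $\blacksquare$

**Corollary 4.6 (Tradeoff between nodes, links and energy).** *Consider complete Gaussian networks. Fix $\rho\in(0,1]$, and let $1\le m\le n$ and $L\ge2$ depend on $n$. With high probability:*

*(i) if $\rho<\rho^*$ and $\min\{m,L\}\le\rho n$, then*
$$\log\big(nJ^*(m,L)\big)=\Theta\Big(\frac n{\min\{m,\sqrt L\}}+\log n\Big);$$

*(ii) if $\rho>\rho^*$ and $\min\{m,L\}\ge\rho n$, then $J^*(m,L)=O(1)$.*

*Proof.* An admissible controller has at most $\min\{m,L\}$ control nodes. Part (i) follows from Theorem 4.5, the bound $J\ge1$, and Theorem 3.3 with $k=\min\{m,\lfloor\sqrt{L/2}\rfloor\}$. Part (ii) is Theorem 4.2. $\blacksquare$

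Two architectures are thus enough to reach the optimal order. Below the critical fraction one concentrates the links on a small centralized group, and above it one uses no communication. For $\gamma>1$, part (i) applies even when every node is a control node.

### D. An example of the critical fraction

Let $a=0$ and $1/2<\gamma<1$. The choice $g=\gamma/z$ gives $g_0=\gamma z/(z^2-\gamma^2)$ and $|g-g_0|\le\gamma^3/(1-\gamma^2)$ on $\mathbb T$. Together with Lemma 4.1, applied as $z\downarrow1$, this yields
$$\frac{(2\gamma-1)^2}{\gamma^2+(2\gamma-1)^2}\le\rho^*\le\frac{\gamma^6}{\gamma^6+(1-\gamma^2)^3}.$$
For $\rho$ above the upper bound, (11) becomes the third-order filter
$$f(z)=-\frac{\gamma^2(z^2-\gamma^2)}{z(\rho z^2-\gamma^2)} .$$
It is itself unstable when $\rho<\gamma^2$. At $\rho=1$ it reduces to $u_i(t)=-\gamma^2x_i(t-1)$, the Onsager correction known from message passing [23].

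For $\gamma=0.6$ we get $0.1\le\rho^*\le0.152$. On a large complete network, $0.16\,n$ local filters give bounded energy. With $0.09\,n$ links, the best linear time-invariant controller of any architecture has energy $\exp(\Theta(\sqrt n))$.

## V. Conclusion

We have studied the energy of time-invariant linear feedback as a function of both the control nodes and the links. For unstable diffuse networks with few control nodes, the familiar exponent $n/m$ must be replaced by $n/\min\{m,\sqrt L\}$. For complete Gaussian networks this exponent has the right order, and it applies up to a critical fraction of control nodes.

Several problems remain open: (i) the behavior at $\rho=\rho^*$, (ii) the correct growth rate on sparse graphs, where our exponent $1/7$ is not optimized and bounded degrees give no growing bound, (iii) whether a fully decentralized controller can attain $\exp(O(\sqrt n))$ below the critical fraction, and (iv) whether nonlinear or time-varying controllers escape the square-root law.

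## Appendix

We prove Lemma 4.3. Let $\ell_\eta=\frac12\operatorname{tr}\log(|D-W|^2+\eta^2)$. We estimate its mean for fixed $D$, make the estimate uniform, and remove the regularization. The first step uses Hermitization and the standard derivation of the Dyson equation by Gaussian integration by parts, as in [24]. We give the details because the errors must not depend on $\|D\|$.

**The mean** Fix $D\in\mathbb C^{n\times n}$, and let $\eta>0$ be arbitrary for now. Put $M=D-W$ and
$$H(X)=\begin{bmatrix}0&X\\X^*&0\end{bmatrix},\qquad G=(H(M)-i\eta)^{-1},$$
$$\zeta=\mathbb E\operatorname{tr}\big[(|M|^2+\eta^2)^{-1}M^*\big],\qquad\tau=\eta\,\mathbb E\operatorname{tr}(|M|^2+\eta^2)^{-1},\qquad\omega=\eta+\tau .$$
Then $\tau=\partial_\eta\mathbb E\ell_\eta$. The blocks $G_{11},G_{22},G_{21},G_{12}$ have expected normalized traces $i\tau,i\tau,\zeta,\bar\zeta$. Integration by parts gives $\mathbb E[H(W)G]=\mathbb E[\Sigma G]$, with
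$$\Sigma=\begin{bmatrix}\mathcal C[G_{22}]&\mathcal C[G_{21}]\\\mathcal C[G_{12}]&\mathcal C[G_{11}]\end{bmatrix}.$$

By (4), $\|\mathcal C[R]-(\operatorname{tr}R)I\|_F\le(\lambda+1/d)\|R\|_F$. As a function of standard Gaussians, $W$ is $\sqrt{2/d}$-Lipschitz in the Frobenius norm. By the Poincaré inequality, the normalized trace of each block of $G$ has standard deviation at most $C\eta^{-2}/\sqrt{nd}\le C\eta^{-2}/d$. Therefore
$$\mathbb E\|\Sigma-H(\zeta I)-i\tau\|_F\le C\sqrt n\,\theta(\eta^{-1}+\eta^{-2}).$$
Insert this into $I=(H(D)-i\eta)\mathbb EG-\mathbb E[\Sigma G]$, multiply by $(H(D-\zeta)-i\omega)^{-1}$, and take traces of blocks. With $Z=(|D-\zeta|^2+\omega^2)^{-1}$ we find
$$|\zeta-\operatorname{tr}Z(D-\zeta)^*|+|\tau-\omega\operatorname{tr}Z|\le\epsilon(\eta):=C\theta(\eta^{-3}+\eta^{-4}).\tag{A-1}$$

Consider the function
$$\psi(\zeta',\omega')=\tfrac12\operatorname{tr}\log(|D-\zeta'|^2+\omega'^2)+\tfrac12\operatorname{Re}\zeta'^2-\tfrac12(\omega'-\eta)^2 .$$
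By (A-1), its gradient at $(\zeta,\omega)$ has norm at most $\epsilon(\eta)$. Its partial derivative in $\eta$ at that point is $\tau$. Also $|\partial_\eta\zeta|$ and $|\partial_\eta\tau|$ are at most $\eta^{-2}$. Hence
$$\Big|\frac d{d\eta}\big(\mathbb E\ell_\eta-\psi(\zeta,\omega)\big)\Big|\le C\epsilon(\eta)(1+\eta^{-2}).$$
The difference tends to zero as $\eta\to\infty$. From now on let $\theta\le\eta^7$, with $\eta$ small. Integrating from $\eta$ to infinity gives
$$|\mathbb E\ell_\eta-\psi(\zeta,\omega)|\le C\theta\eta^{-5}\le C\eta^2.\tag{A-2}$$

Since $\epsilon(\eta)\le\eta$, (A-1) gives $\operatorname{tr}Z\le1$. By the Cauchy–Schwarz inequality, $|\operatorname{tr}Z(D-\zeta)^*|^2$ and $(\omega\operatorname{tr}Z)^2$ are both at most $\operatorname{tr}Z$. Thus $|\zeta|\le2$ and $\tau\le2$. The same holds at all larger values of $\eta$, so
$$\mathbb E\ell_{2\eta}-\mathbb E\ell_\eta\le2\eta.\tag{A-3}$$
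Define $\alpha(D)=\operatorname{Re}\zeta$. This function is continuous, and $\alpha(\bar D)=\alpha(D)$ because $W$ is real.

We claim that $(\operatorname{Im}\zeta,\omega)$ nearly maximizes $\psi(\alpha+i\beta,v)$ over $\beta\in\mathbb R$ and $v>0$. In the coordinates $\beta$ and $r=\beta^2+v^2$, this function equals
$$\tfrac12\operatorname{tr}\log\big(|D-\alpha|^2+i\beta(D-D^*)+r\big)+\tfrac12(\alpha^2-r-\eta^2)+\eta\sqrt{r-\beta^2},$$
which is concave on $\{r>\beta^2\}$. At the point in question, its gradient in these coordinates has norm at most $C\epsilon(\eta)/\eta\le C\eta^2$. Thus
$$\psi(\zeta,\omega)\ge\psi(\alpha+i\beta,v)-C\eta^2(1+\beta^2+v^2).$$

Let $X$ be a Schur triangular form of $D-\alpha-i\beta$. By the Cauchy–Binet formula,
$$\det(|X|^2+v^2)\ge\sum_{\mathcal I}v^{2(n-|\mathcal I|)}|\det X_{\mathcal{II}}|^2=\prod_j(|X_{jj}|^2+v^2).$$
Combining these bounds with (A-2), we obtain, for small $\eta_0$,
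$$\mathbb E\ell_\eta\ge\Psi(D;\alpha(D),\beta,v)-\eta(1+\beta^2+v^2).\tag{A-4}$$
The case $v\le0$ follows by symmetry and by a limit.

**Uniformity** We show that, with high probability,
$$|\ell_{\eta'}-\mathbb E\ell_{\eta'}|\le\eta\quad\text{for all }\eta'\in\{\eta,2\eta\},\ z\in\mathbb T,\ F\in\mathcal F_L.\tag{A-5}$$
As a function of the standard Gaussians, $\ell_{\eta'}$ is $C/(\eta\sqrt{nd})$-Lipschitz. For fixed $(z,F)$, a deviation larger than $\eta/2$ has probability at most $2e^{-c\eta^4nd}$.

Take the net of Lemma 2.2 and a net of $\mathbb T$, both with $\delta=n^{-4}$. There are at most $e^{CL\log n}\le e^{C\eta^7nd}$ pairs. Since $\eta$ is small and $\eta^4d\ge1$, with high probability no pair has such a deviation.

To pass to all pairs, let the columns of $V=\begin{bmatrix}V_1\\FV_1\end{bmatrix}$ be an orthonormal basis of the graph of $F$. Then
$$\ell_{\eta'}=\tfrac12\operatorname{tr}\log|TV|^2-\tfrac1n\log|\det V_1|,\qquad T=\begin{bmatrix}\hat zI-W&-I/\gamma\\\eta'I&0\end{bmatrix}.$$
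The term with $V_1$ is deterministic and cancels in (A-5). Graphs within gap $\delta$ have orthonormal bases within $2\delta$. Moreover $\|T\|\le C(1+\|W\|)$ and $\|T^{-1}\|\le C(1+\|W\|)/\eta$. Moving to the nearest pair in the net therefore changes $\operatorname{tr}\log|TV|^2$ by at most $C(1+\|W\|)^2\delta/\eta$. Since $\mathbb E\|W\|_F^2\le2n$ and $\eta\ge n^{-1/7}$, this is $o(\eta)$ both in mean and with high probability. This proves (A-5).

**Removing the regularization** Write $s_k=s_k(D-W)$. By (A-3) and (A-5),
$$\frac1{2n}\sum_k\log\frac{s_k^2+4\eta^2}{s_k^2+\eta^2}=\ell_{2\eta}-\ell_\eta\le4\eta .$$
Each $s_k\le\eta$ contributes at least $\log(5/2)$ to the sum, so there are at most $9\eta n$ of them. For every $s>0$,
$$\tfrac12\log\Big(1+\frac{\eta^2}{s^2}\Big)\le\tfrac12\log\frac{s^2+4\eta^2}{s^2+\eta^2}+\log^+\frac\eta s .$$
Hence
$$\ell_\eta-\frac1n\log|\det(D-W)|\le4\eta+\frac1n\sum_{k\le9\eta n}\log^+\frac\eta{s_k}.$$
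Together with (A-4) and (A-5), this proves Lemma 4.3. $\blacksquare$
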